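\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\sP}{\mathsf P}
\newcommand{\Qi}{\mathrm Q^{-1}}
\newcommand{\reg}{\one_{\rm reg}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}
\begin{document}
\title{Higher-Order Identification Asymptotics of AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal size $N^*$ of a randomized identification (RID) code for the additive white Gaussian noise (AWGN) channel. The blocklength is $n$, the type-I error $\varepsilon$ is fixed, and the type-II error $\delta$ is at least an inverse polynomial in $n$. For vanishing $\delta$, the known expansion of $\log\log N^*$ has remainder $O(\log n)$. We determine the coefficient of $\log n$ for every such $\delta\to0$, and we reduce the remainder to $O(1)$ when $\delta$ decays polynomially. When $\delta\le n^{-1/2}(\log n)^{-2}$, we determine $\log N^*$ up to a factor $1+o(1)$:
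\[
\log\log N^*=nC-\sqrt{nV}\,\Qi(\varepsilon)+\tfrac32\log n+2\log\delta+\log\log n+c_*+o(1),
\]
where $C$ is the capacity, $V$ is the dispersion, and $c_*$ is an explicit constant.
\end{abstract}

\begin{IEEEkeywords}
randomized identification, AWGN channels, third-order term, exact asymptotics.
\end{IEEEkeywords}

\section{Introduction}
In alarm, wake-up and control systems, a device often needs to know only whether it is being addressed. Ahlswede and Dueck \cite{AD} formalized this task as identification. They showed that a randomized encoder supports doubly exponentially many messages, with the Shannon capacity as the optimal rate.

Han and Verd\'u \cite{HV} derived the converse from channel resolvability. Steinberg \cite{St} introduced partial resolvability, and Hayashi \cite{Ha} gave non-asymptotic bounds. The RID capacity of Gaussian channels is treated by Burnashev \cite{Bu} and Han \cite{Han}. Watanabe \cite{Wa} found the second-order rate of discrete memoryless channels (DMCs) for vanishing type-II error. The work closest to ours is that of Liu, Li, Zhang, Wang, Yan and Ma \cite{Liu}. They gave the corresponding expansion for the AWGN channel, with remainder $O(\log n)$, and asked for the third-order term. More recently, Mross, Deppe and Jorswieck \cite{MDJ} obtained second-order rates for DMCs with feedback.

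With a deterministic encoder, the AWGN channel supports $e^{\Theta(n\log n)}$ messages \cite{SPBD}. Boche et al.\ \cite{galaxy} introduced layered ``galaxy'' codes for this problem. Colomer et al.\ \cite{CDBW} used orthogonal layers and projection tests to show that the optimal coefficient of $n\log n$ is $\frac12$. We use their layers, and the same coefficient enters our formula for randomized codes.

This paper sharpens the theorem of \cite{Liu} for fixed $\varepsilon$ and $\delta\ge n^{-A}$, where $A$ is any constant. The contributions are the following.
\begin{enumerate}
\item We determine the third-order term whenever $\delta\to0$. For polynomially decaying $\delta$ we also find a $\log\log n$ term. For $\delta\le n^{-1/2}(\log n)^{-2}$ we find the constant term.
\item For achievability, we draw all codebooks from one tree. Its first layer tells every receiver whether the noise was strong or weak.
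\item For the converse, we reveal random samples of the encoder, and we bound the output density from below by a reversibility argument.
\end{enumerate}
For constant $\delta$, our two bounds on the coefficient of $\log n$ do not meet.

Section II gives the background, Section III states and proves the theorem, and Section IV concludes. Table \ref{tab} compares the results.

\begin{table}[h]
\caption{Accuracy of the expansions of $\log\log N^*$.}\label{tab}
\centering
\begin{tabular}{lll}
\hline
&Setting&Remainder\\ \hline
Han \cite{Han}&AWGN, $\varepsilon+\delta<1$&$o(n)$\\
Watanabe \cite{Wa}&DMC, $\delta\to0$&$o(\sqrt n)$\\
Liu et al.\ \cite{Liu}&AWGN, $\delta\to0$&$O(\log n)$\\
Theorem \ref{main}(a)&AWGN, $n^{-A}\le\delta\to0$&$o(\log n)$\\
Theorem \ref{main}(b)&AWGN, $n^{-A}\le\delta\le n^{-a}$, $a>0$&$O(1)$\\
Theorem \ref{main}(c)&AWGN, $n^{-A}\le\delta\le n^{-1/2}(\log n)^{-2}$&$o(1)$\\ \hline
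\end{tabular}
\end{table}

\textit{Notation Conventions:} Logarithms are natural, and $n$ is large throughout. The standard normal density and tail are $\phi$ and $\mathrm Q$. The density of $\mathcal N(x,\tau\mathrm I_n)$ at $y$ is $\mathcal N(y;x,\tau)$. A quantity is \emph{negligible}, written $\negl$, if it is $O(n^{-B})$ for every $B$. The symbol $\tilde O$ hides powers of $\log n$, and $c_0$ is a positive constant that may change from line to line. Auxiliary symbols are local to the proof in which they are introduced.

\section{Background}
\subsection{Identification via Channels}
The channel is $W_x(y)=\mathcal N(y;x,1)$, with inputs in $\mathcal X=\{x\in\mathbb R^n:\|x\|^2\le nP\}$. An input distribution $Q$ produces the output distribution $QW$. An $(n,N,\varepsilon,\delta)$-ID code consists of distributions $Q_1,\dots,Q_N$ on $\mathcal X$ and sets $\cD_1,\dots,\cD_N\subset\mathbb R^n$ such that
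\[
Q_iW(\cD_i)\ge1-\varepsilon,\qquad Q_jW(\cD_i)\le\delta\quad(j\ne i).
\]
The largest such $N$ is $N^*=N^*(\varepsilon,\delta|W^n)$. Randomized decoders give the same $N^*$. Indeed, under finitely many non-atomic measures, every randomized test has the same acceptance probabilities as some deterministic test \cite{DWW}.

We fix $P>0$, $0<\varepsilon<1$, $A\ge1$ and $0<\delta_0<1-\varepsilon$, and let $\delta=\delta_n$ satisfy
\begin{equation}\label{range}
n^{-A}\le\delta\le\delta_0 .
\end{equation}
Implied constants may depend on these four parameters. Put
\[
C=\tfrac12\log(1+P),\quad V=\frac{P(P+2)}{2(1+P)^2},\quad t=-\Qi(\varepsilon+\delta),\quad
\eta=\frac{\phi(t)}{\sqrt{nV}},\quad \kappa=\min\{\delta,n^{-1/2}\}.
\]

\subsection{Information Density}
Let $q(y)=\mathcal N(y;0,1+P)$ and
\[
\imath(x;y)=\log\frac{W_x(y)}{q(y)},\qquad s(y)=\frac{\|y\|^2-n(1+P)}{(1+P)\sqrt{2n}}.
\]
We call $\imath$ the \emph{level}. Define $L$ by $W_{x_0}(\imath\le L)=\varepsilon+\delta$, where $\|x_0\|^2=nP$. Let $g$ be the centered Gaussian density on $\mathbb R^2$ with variances $(1+2P)/(1+P)^2$ and $1$, and covariance $(1+P)^{-1}\sqrt{P/(P+2)}$. Set
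\begin{equation}\label{omega}
g_t(s)=\frac{g(s,t)}{\phi(t)},\qquad
\omega(s)=\frac1{\phi(s)}\int_{-\infty}^tg(s,u)\,du,\qquad
\log\Omega=\int g_t(s)\log\omega(s)\,ds .
\end{equation}
The first variance is less than $1$. Together with the usual Gaussian tail bounds, this gives
\begin{equation}\label{mills}
\omega(s)=O(1),\qquad|\log\omega(s)|=O(1+s^2),\qquad\frac{g_t(s)}{\omega(s)\phi(s)}=O(1+|s|).
\end{equation}

An output $Y\sim W_x$ can be written as
\[
Y=(\|x\|+\zeta_1)\frac{x}{\|x\|}+(\sqrt n+\zeta_2)U .
\]
Here $\zeta_1$ is standard normal, $(\sqrt n+\zeta_2)^2$ is $\chi^2_{n-1}$, $U$ is a uniform unit vector orthogonal to $x$, and the three are independent. Given $x$, we use $(U,s,\imath)$ as coordinates of the output. Call $x\in\mathcal X$ \emph{regular} if $\|x\|^2\ge nP-\log^2n$. Call $(x,y)$ \emph{typical} if $x$ is regular, $|s(y)|\le\log n$ and $|\imath(x;y)-nC|\le\sqrt n\log n$. A regular input produces an atypical pair with negligible probability.

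\begin{lemma}\label{local}
We have
\begin{equation}\label{L}
L=nC+\sqrt{nV}\,t+\frac{P(P+3)(1-t^2)}{3(P+1)(P+2)}+o(1).
\end{equation}
For regular $x$, the density of $(s,\imath)$ under $W_x$ is
\begin{equation}\label{llt}
p_x(s,\ell)=\frac{1+O(n^{-1/3})}{\sqrt{nV}}\;g\Big(s,\frac{\ell-nC}{\sqrt{nV}}\Big),
\end{equation}
uniformly when both arguments of $g$ are $O(\log^2n)$. In particular,
\begin{equation}\label{flat}
p_x(s,\ell)=(1+O(n^{-1/3}))\,\eta\,g_t(s)\qquad(|s|\le\log n,\ |\ell-L|\le\log^3n).
\end{equation}
Under $q$, the density of $s$ is $(1+o(1))\phi(s)$ for $|s|\le\log n$. If $\|x\|^2=nP-a$ with $a\ge0$, then
\begin{equation}\label{power}
W_x(\imath>\ell)\le W_{x_0}\Big(\imath>\ell+\frac a{4(1+P)}\Big)+\negl .
\end{equation}
\end{lemma}
\begin{proof}
Direct calculation gives
\[
s=\frac{\|x\|^2-nP+2\|x\|\zeta_1+2\sqrt n\zeta_2+\|\zeta\|^2}{(1+P)\sqrt{2n}},\qquad
\imath-nC=\frac{\|x\|^2-nP+2\|x\|\zeta_1-2P\sqrt n\zeta_2-P\|\zeta\|^2}{2(1+P)} .
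\]
For regular $x$, the map $\zeta\mapsto(s,(\imath-nC)/\sqrt{nV})$ is injective. On $\|\zeta\|=O(\log^2n)$ it is within $\tilde O(n^{-1/2})$, in $C^1$, of a fixed linear isomorphism. In that range, Stirling's formula gives $\zeta_2$ the density $(1+\tilde O(n^{-1/2}))\pi^{-1/2}e^{-\zeta_2^2}$. A change of variables proves (\ref{llt}). The claim under $q$ also follows from Stirling's formula.

For (\ref{power}), use the same $\zeta$ for $x$ and $x_0$. Since $\sqrt{nP}-\|x\|\le a/\sqrt{nP}$, the level of $x$ is smaller by at least $a/(4(1+P))$ when $|\zeta_1|\le\sqrt{nP}/4$.

For $x_0=(\sqrt P,\dots,\sqrt P)$, the level is a sum of i.i.d.\ nonlattice terms with mean $C$, variance $V$ and third cumulant $\kappa_3=-P^2(P+3)/(1+P)^3$. Its standardized distribution function is $1-\mathrm Q(u)+\kappa_3(1-u^2)\phi(u)/(6V^{3/2}\sqrt n)+o(n^{-1/2})$, uniformly in $u$ \cite[Ch.~XVI.4]{Fe}. Inverting this gives (\ref{L}), and (\ref{flat}) follows.
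\end{proof}

\subsection{Quantization}
As in \cite{Han,Liu}, the converse quantizes the input. By a volume bound, $\mathcal X$ has a partition into at most $(1+4\sqrt{nP}/r)^n$ cells of diameter at most $r$. Two inputs in one cell give any output event probabilities that differ by at most $r$. We use two partitions.
\begin{itemize}
\item The \emph{fine} partition has $r=n^{-A-2}$. Its set $\cV$ of representatives has $\log|\cV|=O(n\log n)$. Moving all inputs to $\cV$ changes both errors by $o(\kappa)$.
\item The \emph{coarse} partition has $r=\log^{-5}n$ and at most $e^{(1/2+o(1))n\log n}$ cells.
\end{itemize}

\section{Higher-Order RID Asymptotics of the AWGN Channel}
For transmission with error $\varepsilon$, the optimal code size satisfies \cite{PPV,TT}
\[
\log M^*_{\rm T}=nC-\sqrt{nV}\,\Qi(\varepsilon)+\tfrac12\log n+O(1).
\]
Liu et al.\ \cite{Liu} found the same first two terms for $\log\log N^*$ as $\delta\to0$. The next terms depend on how fast $\delta$ vanishes. Define
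\[
\Psi_n=nC-\sqrt{nV}\,\Qi(\varepsilon+\delta)+\tfrac32\log n+\log\delta+\log\min\{\delta,n^{-1/2}\}+\log\log n .
\]

\begin{theorem}\label{main}
Fix $P>0$ and $0<\varepsilon<1$, and let $\delta=\delta_n$ satisfy (\ref{range}).
\begin{enumerate}
\item[(a)] We have $\Psi_n-\log\log n-O(1+\delta\log n)\le\log\log N^*\le\Psi_n+O(1)$.
\item[(b)] If $\delta\le n^{-a}$ for a fixed $a>0$, then $\log\log N^*=\Psi_n+O(1)$.
\item[(c)] If $\delta\le n^{-1/2}(\log n)^{-2}$, then
\[
\log\log N^*=nC-\sqrt{nV}\,\Qi(\varepsilon)+\tfrac32\log n+2\log\delta+\log\log n+c_*+o(1),
\]
where, with $t=-\Qi(\varepsilon)$ and $\Omega$ given by (\ref{omega}) for this $t$,
\[
c_*=\frac{P(P+3)(1-t^2)}{3(P+1)(P+2)}+\log\frac{\sqrt V}{8(1-\varepsilon)\phi(t)\,\Omega}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\delta=n^{-a+o(1)}\to0$. By (a), the term after $-\sqrt{nV}\,\Qi(\varepsilon+\delta)$ is $(1-a)\log n$ for $0\le a\le\frac12$, and $(\frac32-2a)\log n$ for $a\ge\frac12$. Part (a) also quantifies the condition ``$\delta\to0$'' in \cite{Liu}. Within (\ref{range}), the expansion with $\Qi(\varepsilon)$ and remainder $O(\log n)$ holds exactly when $\delta=O(n^{-1/2}\log n)$.
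\end{remark}

By (\ref{L}), part (c) is equivalent to
\begin{equation}\label{exact}
\log N^*=(1+o(1))\,\frac{\delta^2e^L}{4(1-\varepsilon)\eta\,\Omega}\cdot\frac{n\log n}2 .
\end{equation}
In the code that attains (\ref{exact}), half of $\delta$ pays for the volume of a decoding region. The other half pays for codewords that two messages share. The first fraction is the number of codewords they may share, and each such codeword is worth $\frac12n\log n$ nats.

\medskip
\noindent\emph{Proof of achievability.}
As in \cite{AD,Ha}, a message is a set of codewords, and its decoder is a union of regions. We combine this with the layers of \cite{galaxy,CDBW} and with an erasure test in the spirit of \cite{Fo}. We need two standard tools.

\begin{lemma}[\cite{BLM}]\label{sb}
Let $f\ge0$ be a function of finitely many independent variables, and let $f_l$ not depend on the $l$th one. If $0\le f-f_l\le1$ for all $l$ and $\sum_l(f-f_l)\le f$, then $\Pr(f\ge\E f+a)\le\exp(-a^2/(2\E f+2a/3))$ for $a>0$.
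\end{lemma}

The second tool is that a cap of half-angle $\theta\le\pi/2$ has measure at most $\sin^{m-1}\theta$ on a sphere in $\mathbb R^m$. Let $u$ be uniform on the centered sphere of radius $\sqrt{n\tau}$ in a subspace of dimension $n$ or $n-1$. Then, for all $y$, all $\tau_0>0$ and $0<a=O(n)$,
\begin{equation}\label{cap}
\Pr\Big(\log\frac{\mathcal N(y;u,\tau_0)}{\mathcal N(y;0,\tau_0+\tau)}\ge a\Big)=O(e^{-a}).
\end{equation}
To see this, maximize the log-ratio over $\|y\|$ at a fixed angle $\theta$ between $y$ and $u$. The maximum is at most $-n\log\sin\theta$ for acute $\theta$, and at most $0$ otherwise. So the probability is at most $e^{-a(n-2)/n}$.

Put $\sigma=\sqrt{(4A+12)\log n}$ and $\vartheta=e^{-\sigma^2/2}\le\kappa^2n^{-6}$. The three lower bounds follow from the next lemma.

\begin{lemma}\label{ach}
Fix an integer $J\ge2$. Let $b=b_n\ge40$, $d=b^J\sigma$ and $\Gamma=d\sigma$. Assume $d\le n^{1/2-1/(4J)}$ and $\delta\Gamma=O(\log n)$. Put $M_2=\lceil(b/20)^{n-J}\rceil$ and $G=(J-1)\log M_2$. There is a constant $C_1$ such that, with $\Xi=1/J+C_1(\kappa/\eta+\delta\Gamma)$,
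\[
\log N^*\ge\Big(1-\frac1J-o(1)\Big)\frac{\kappa\delta\,e^{L-\Xi}}{4(1-\varepsilon-\delta)\eta\,\Omega}\,G .
\]
\end{lemma}

For (a), take $J=2$ and $b=40$, so that $\Gamma=O(\log n)$ and $G\ge c_0n$. For (b), take $J=2$ and $d=n^{\min\{a,1/2\}/2}$, so that $\Xi=O(1)$ and $G\ge c_0n\log n$. For (c), take $d=n^{1/2-1/(4J)}$. Then $\Xi=1/J+o(1)$ and $G=(1-\frac1J)(\frac12-\frac1{4J}+o(1))n\log n$. Letting $J\to\infty$ after $n\to\infty$ gives the lower bound in (\ref{exact}).

It remains to prove Lemma \ref{ach}. Set
\[
L'=L-\Xi,\quad\tau=\frac{d^2}n,\quad\ell_2=\frac n2\log(1+\tau),\quad
M_1=\lceil e^{L'-\ell_2+4\Gamma}\rceil,\quad M=\Big(1-\frac1J\Big)\frac{\delta e^{L'}}{2\eta\,\Omega}.
\]
Note that $\Gamma\ge1600\sigma^2$, $2\Gamma<\ell_2=o(n)$ and $M/M_1\le ne^{\ell_2-4\Gamma}$.

\step1 \emph{The tree.}
Let $R_1=\sqrt{nP}$, $R_j=b^{J+2-j}\sigma$ for $2\le j\le J$, $R_{J+1}=0$, and $r_j^2=R_j^2-R_{j+1}^2$. Take a tree of depth $J$ whose root has $M_1$ children and whose other internal nodes have $M_2$ children. Give each node at depth $j$ a vector $v_j$ of length $r_j$. Choose it uniformly in the orthogonal complement of its ancestors' vectors, and independently given them.

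A leaf represents the input $x=v_1+\dots+v_J$, and $c=v_1$ is its \emph{center}. Thus $x$ is uniform on the sphere $\|x\|^2=nP$, and $x-c$ is uniform on the sphere of radius $d$ in $c^\perp$.

A leaf is \emph{bad} if one of its vectors $v_j$ lies within $4\max\{R_{j+1},\sqrt{\sigma R_j}\}$ of the vector of a sibling. This distance is at most $5r_j/b$ for $j\ge2$, and at most $n^{-c_0}r_1$ for $j=1$. By the cap bound, a given leaf is bad with probability at most $JM_2(5/b)^{n-J}+M_1n^{-c_0(n-1)}$, which is negligible.

Let $\mathcal T(x)=\{y:\langle y-x,v_j\rangle\ge-\sigma r_j\text{ for all }j\}$. Then $W_x(\mathcal T(x))\ge1-J\vartheta$. Let $x\ne x'$ be leaves that are not bad and first differ at depth $j$, and put $a=\|v_j-v_j'\|$. By orthogonality,
\[
\langle x-x',v_j\rangle=\frac{a^2}2-\Big\langle\sum_{l>j}v'_l,\,v_j-v_j'\Big\rangle\ge\frac{a^2}2-R_{j+1}a\ge\frac{a^2}4\ge4\sigma r_j .
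\]
Therefore
\begin{equation}\label{sep}
W_{x'}(\mathcal T(x))\le\vartheta .
\end{equation}

\step2 \emph{The regions.}
Put $\imath_1(c;y)=\log(\mathcal N(y;c,1+\tau)/q(y))$ and $\imath_2(x;y)=\imath(x;y)-\imath_1(c;y)$. With $\gamma(s)=L'+\log(\omega(s)/\Omega)$, define
\begin{align*}
\cA(c)&=\{y:\imath_1(c;y)>L'-\ell_2+6\Gamma\},\qquad\cE=\mathbb R^n\setminus\textstyle\bigcup_c\cA(c),\\
\cB_0(x)&=\{y:|s(y)|\le\log n,\ \imath(x;y)>\gamma(s(y))\},\\
\cB(x)&=\big(\cB_0(x)\cap\mathcal T(x)\cap\{y:\imath_2(x;y)\ge\ell_2-2\Gamma\}\big)\setminus\textstyle\bigcup_{c'\ne c}\cA(c').
\end{align*}
Since $\int g_t(s)(L-\gamma(s))\,ds=\Xi$, estimate (\ref{flat}) gives, for every leaf,
\begin{equation}\label{own}
W_x(\cB_0(x))=1-\varepsilon-\delta+\eta(\Xi+o(1)).
\end{equation}

Let $X$ be a uniform leaf with center $c$, and let $Y=X+Z$ be its output. For now, probabilities also average over the tree. We have
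\[
\imath_2(X;Y)-\ell_2=\frac{2\langle X-c,Z\rangle-\tau(\|Z\|^2-n)}{2(1+\tau)} .
\]
By Gaussian and chi-square tail bounds, this is at most $2\Gamma$ in absolute value with probability $1-O(\vartheta)$. By (\ref{cap}), $Y$ lies in some $\cA(c')$ with $c'\ne c$ with probability $O(e^{-2\Gamma})$. Hence, outside an exceptional event of probability $O(\vartheta)$,
\begin{equation}\label{impl}
Y\in\cB_0(X)\Rightarrow Y\in\cB(X),\qquad
\imath\le L'\Rightarrow Y\in\cE,\qquad
Y\notin\cA(c)\Rightarrow\imath\le L'+8\Gamma .
\end{equation}

\step3 \emph{False acceptances.}
Let $p=M/(M_1e^G)$ and $\mathsf n=p\,|\{x'\ne X:Y\in\cB(x')\}|$. First consider leaves $x'$ with center $c$. A fraction at most $1/M_2$ of them share $v_2$ with $X$, and (\ref{cap}) applies to $\imath_2(x';Y)$ for the others. Together they contribute at most $(M/M_1)(1/M_2+O(e^{2\Gamma-\ell_2}))=O(\vartheta)$ to $\E\mathsf n$.

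A leaf $x'$ with another center is independent of $(X,c,Y)$, and it can count only if $Y\notin\cA(c)$. For fixed $y$ with $|s|\le\log n$, symmetry shows that $\Pr(y\in\cB_0(x'))$ equals the conditional $q$-probability of $\cB_0(x_0)$ given $s$. By Lemma \ref{local},
\[
M\Pr(y\in\cB_0(x'))=\frac{(1+o(1))M}{\phi(s)}\int_{\gamma(s)}^\infty e^{-\ell}p_{x_0}(s,\ell)\,d\ell
=\Big(1-\frac1J+o(1)\Big)\frac\delta2\,\frac{g_t(s)}{\omega(s)\phi(s)} .
\]
Here levels above $\gamma(s)+n^{1/4}$ are discarded by (\ref{cap}).

We integrate this against $p_{x_0}(s,\ell)$, using (\ref{mills}), (\ref{impl}) and $\Gamma\le n^{1/2-c_0}$. Integrating over $\ell\le L'+8\Gamma$ gives the first bound below. Integrating over $\gamma(s)<\ell\le L'+8\Gamma$, an interval of length $O(\Gamma+s^2)$, gives the second:
\begin{equation}\label{waste}
\E\mathsf n\le\Big(1-\frac1J+o(1)\Big)\frac\delta2,\qquad
\E\big[(\mathsf n+\delta\one\{Y\in\cE\})\one\{Y\in\cB(X)\}\big]=O(\delta\eta\Gamma).
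\end{equation}
The implied constant does not depend on $C_1$.

By Markov's inequality, the tree satisfies $\E[\mathsf n\mid\text{tree}]\le(1-\frac1{2J})\frac\delta2$ with probability at least $\frac1{2J}$. It exceeds the second bound by a factor $4J$ with probability at most $\frac1{4J}$. With probability $1-o(1)$, both the exceptional event and the event that $X$ is bad have conditional probability at most $n\vartheta$. Fix a tree that meets all these requirements, and delete its bad leaves. From now on $X$ is uniform on the remaining leaves. Then $\E\mathsf n\le\delta/2$, the second bound in (\ref{waste}) still holds, and $\Pr(Y\in\cE)\ge\varepsilon+\delta-o(1)$.

\step4 \emph{One message.}
Form a set $\cC$ by taking each leaf independently with probability $p$. The encoder $Q_\cC$ is uniform on $\cC$. The decoder $\cD_\cC$ accepts if $y\in\bigcup_{x\in\cC}\cB(x)$. It also accepts if $y\in\cE$ and an independent coin of bias $\theta$ shows heads. We treat the coin as part of the output.

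Let $F(x)=\E_\cC W_x(\cD_{\cC\setminus\{x\}})$. The average $\E F(X)$ is continuous in $\theta$, is at most $\delta/2$ at $\theta=0$, and is at least $\theta\Pr(Y\in\cE)$. So some $\theta=O(\delta)$ gives $\E F(X)=\delta-\kappa/2$. By inclusion--exclusion, (\ref{own}) and (\ref{waste}),
\begin{align*}
\E\,Q_\cC W(\cD_\cC)&\ge\E\,W_X\big(\cB(X)\cup\cD_{\cC\setminus\{X\}}\big)-O(M^{-1/2})\\
&\ge1-\varepsilon-\delta+\eta(\Xi-o(1))+\delta-\kappa/2-O(\delta\eta\Gamma).
\end{align*}
The term $O(M^{-1/2})$ accounts for the fluctuation of $|\cC|$. For large $C_1$ the last line exceeds $1-\varepsilon+2/n$. Call $\cC$ \emph{good} if
\begin{enumerate}
\item[(i)] $Q_\cC W(\cD_\cC)\ge1-\varepsilon$;
\item[(ii)] $|\cC|\ge(1-1/n)M$, and the average of $F$ over $\cC$ is at most $\delta-\kappa/2+\kappa/n$;
\item[(iii)] $W_x(\cD_{\cC\setminus\{x\}})\le F(x)+\kappa/n$ for every leaf $x$.
\end{enumerate}
Property (i) has probability at least $2/n$. By Chebyshev's inequality, (ii) fails with negligible probability. By (\ref{sep}), the function $W_x(\cD_{\cC\setminus\{x\}})/\vartheta$ satisfies Lemma \ref{sb}, with $f_l$ obtained by removing leaf $l$. So (iii) fails at a given leaf with probability at most $e^{-n^4/3}$, and there are $e^{O(n\log n)}$ leaves. Hence $\cC$ is good with probability at least $1/n$.

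\step5 \emph{Many messages.}
Let $k=\lfloor(1-5/n)\kappa M/(2W_{x_0}(\cB_0(x_0)))\rfloor$. If $\cC$ and $\cC'$ are good and $|\cC\cap\cC'|<k$, then
\[
Q_{\cC'}W(\cD_\cC)\le\delta-\frac\kappa2+\frac{2\kappa}n+\frac{k\,W_{x_0}(\cB_0(x_0))}{(1-1/n)M}\le\delta .
\]
Two independent sets share at least $k$ leaves with probability at most $\pi_k=(eMp/k)^k$. Since $p\le e^{-G+o(n)}$ and $M/k=O(1/\kappa)$, we have $\pi_k\le e^{-(1-o(1))kG}$. Draw $N_0=\lfloor1/(n\pi_k)\rfloor$ independent sets. Discard those that are not good, and one set from each pair that shares at least $k$ leaves. On average at least $N_0/(2n)$ sets remain. Thus $\log N^*\ge(1-o(1))kG$, which proves Lemma \ref{ach}. \qed

\medskip
\noindent\emph{Proof of converse.}
Put $\Delta=\log^{3/2}n$, $K=\log^4n$ and $\beta=e^{-\Delta/4}$. As in partial resolvability \cite{St,Wa}, we split the channel by level:
\[
W^\circ=W\one\{\imath\le L-\Delta\},\qquad W^-=W\one\{\imath\le L+\Delta\},\qquad W^+=W-W^- .
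\]
Let $\cL$ be the set of typical pairs with $L-\Delta<\imath\le L+\Delta$. It has probability $O(\eta\Delta)$ under any input distribution. We write $\reg$ for the indicator that the input is regular.

The first lemma describes how two inputs interact. For regular $x$ and $x'$, call $x'$ \emph{close} to $(x,U)$ if $\|x'-x\|\le\log n$ and $|\langle x'-x,U\rangle|\le n^{-1/4}$. For a finitely supported input distribution $\sP$, define the \emph{local mass}
\[
\rho_\sP(x,U)=\sum_{x'\text{ close}}\sP(x')\exp\big(\sqrt n\langle x'-x,U\rangle-\tfrac12\|x'-x\|^2\big).
\]
It does not depend on the level of the output.

\begin{lemma}\label{close}
If $(x,y)$ is typical, then
\begin{equation}\label{near}
\sum_{x'\text{ close}}\sP(x')W_{x'}(y)=(1+o(1))\,\rho_\sP(x,U)\,W_x(y),
\end{equation}
and $|\imath(x';y)-\imath(x;y)|\le2n^{1/4}$ for every close $x'$. For all regular $x$ and $x'$,
\begin{equation}\label{far}
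\int\one\{x'\text{ is not close to }(x,U)\}\frac{W^-_x(y)W^-_{x'}(y)}{q(y)}\,dy\le e^{L+\Delta-c_0\log^2n}.
\end{equation}
\end{lemma}
\begin{proof}
We have $\log(W_{x'}(y)/W_x(y))=\langle x'-x,y-x\rangle-\frac12\|x'-x\|^2$. A typical pair has $\zeta=O(\log n)$. A close $x'$ has $2\langle x'-x,x\rangle=\|x'\|^2-\|x\|^2-\|x'-x\|^2=O(\log^2n)$. This proves the first two claims.

If $\|x'-x\|>\log n$, bound the integrand in (\ref{far}) by $e^{L+\Delta}\sqrt{W_xW_{x'}}$, whose integral is $e^{L+\Delta-\|x-x'\|^2/8}$. Otherwise use $W^-_x/q\le e^{L+\Delta}$. Under $W_{x'}$ we then have $|\langle x'-x,U\rangle|\le4n^{-1/2}\log^2n$, except with probability $e^{-c_0\log^2n}$.
\end{proof}

The second lemma shows that no input distribution can keep its noisy outputs away from its outputs of level near $L$. It produces the constant $\Omega$.

\begin{lemma}\label{rev}
Let $\mu$ be finitely supported on $\mathcal X$, and let $X\sim\mu$ and $Y\sim W_X$. There is a function $v=v(X,U,s)\in[1/K,K]$ such that, uniformly in $\mu$,
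\begin{enumerate}
\item[(i)] $\E[\reg/v(X,U,s)]\le1+1/K$ for each $|s|\le\log n$;
\item[(ii)] on $\cL$, outside an event of probability $o(\eta)$, we have $\mu W^-(Y)\ge(1-o(1))\,\omega(s)\,v\,q(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\mu$ gives positive mass to regular inputs. Fix $s$. Let $\Sigma$ be the sphere $\{y:s(y)=s\}$ and $r$ its radius. Densities on $\Sigma$ are taken with respect to the uniform distribution. Let $\Pi_\tau$ be the Markov kernel
\[
y\mapsto r\,\frac{y+\sqrt\tau Z}{\|y+\sqrt\tau Z\|},\qquad Z\sim\mathcal N(0,\mathrm I_n).
\]
Its density depends only on the inner product of the two points, so it is symmetric. Take $\tau=\Theta\sqrt{nV}(1+P)/(nP)$, where $\Theta$ is independent with density proportional to $g(s,t-\theta)$ on $[n^{-1/10},\Delta]$. By (\ref{mills}), the normalizing integral is $(1-o(1))\omega(s)\phi(s)$.

For regular $X$, let $Y_0$ be the output with coordinates $(U,s,L)$. Let $\chi$ be its law, restricted to regular $X$, and let $\chi_\tau$ be the density of $\chi\Pi_\tau$. Define
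\[
v_0(y)=\E_\tau\int\Pi_\tau(y,dy')\min\{\chi_\tau(y'),K\},\qquad v=\max\{v_0(Y_0),1/K\}.
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
\int\frac{d\chi}{v_0}\le\E_\tau\int_\Sigma\frac{\chi_\tau}{\min\{\chi_\tau,K\}}\le1+\frac1K ,
\end{equation}
which proves (i).

By the symmetry of $\Pi_\tau$, the function $v_0$ is at most the density of the point $Y_2$ reached from $Y_0$ by two steps with the same $\tau$. Explicitly, $Y_2=ry_2/\|y_2\|$, where
\[
y_2=Y_0+\sqrt\tau Z_1+a\sqrt\tau Z_2,\qquad a=\|Y_0+\sqrt\tau Z_1\|/r .
\]
Outside a negligible event that does not involve $\tau$, the numbers $\|Z_j\|^2-n$, $\langle Z_1,Z_2\rangle$, $\langle Z_j,X\rangle$ and $\langle Z_j,Y_0\rangle$ are all $\tilde O(\sqrt n)$. Recall that $c_0n^{-3/5}\le\tau\le\tilde O(n^{-1/2})$. It follows that $a=1+\tilde O(n^{-1/2})$, $da/d\tau=O(1)$, and
\[
\langle X,y_2\rangle=\langle X,Y_0\rangle+\tilde O(n^{1/4}),\qquad\|y_2\|^2=r^2+2n\tau+\tilde O(n^{1/4}).
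\]
Both error terms have $\tau$-derivative $\tilde O(n^{4/5})$.

On $\Sigma$ the level equals $\langle X,y\rangle$ plus a term that does not depend on $y$. Also $\langle X,Y_0\rangle/r^2=P/(1+P)+\tilde O(n^{-1/2})$. So the level of $Y_2$ is $L-\sqrt{nV}\,\Theta_2$, with
\[
\Theta_2=\Theta+\tilde O(n^{-1/4})>0,\qquad d\Theta_2/d\Theta=1+o(1).
\]
Change variables and use (\ref{llt}). Given $X=x$, and apart from negligible mass, the level of $Y_2$ has density at most $(1+o(1))p_x(s,\ell)\one\{\ell\le L\}/(\omega(s)\phi(s))$.

The conditional law of $Y_2$ is invariant under rotations that fix $x$. So is the measure on $\Sigma$ with density $W_x^-/q$, whose level has density $(1+o(1))p_x(s,\ell)\one\{\ell\le L+\Delta\}/\phi(s)$. Comparing the two and averaging over $x$ gives
\begin{equation}\label{dom}
v_0\le(1+o(1))\frac{\mu W^-}{\omega(s)\,q}+e_s\quad\text{on }\Sigma ,
\end{equation}
where $e_s\ge0$ has negligible mean, uniformly in $s$.

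We now prove (ii). It is immediate where $\mu W^->K\omega q$. On $\cL$ the law of $Y$ has density at most $\mu W^-$. So the part of $\cL$ where $\mu W^-\le K\omega q$ and $e_s>1/n$ has negligible probability. By (\ref{flat}) and (\ref{jensen}), the part where $v_0(Y_0)<1/K$ has probability $O(\eta\Delta/K)=o(\eta)$. Finally, the Gaussian step makes $v_0$ Lipschitz with constant $O(Kn^{3/10})$, while $\|Y-Y_0\|=O(\Delta/\sqrt n)$ on $\cL$. Hence $v_0(Y)\ge(1-o(1))v$ on the rest of $\cL$, and (\ref{dom}) gives (ii).
\end{proof}

Now fix a constant $\Lambda>0$ and put $m_0=\lceil\Lambda\kappa\delta e^L/\eta\rceil$. Suppose that, for infinitely many $n$, there is an $(n,N,\varepsilon,\delta)$-ID code in one of the following cases.
\begin{itemize}
\item \emph{Case I:} $\log N\ge4m_0\log|\cV|$. We show that $\Lambda$ is at most a constant depending only on $P,\varepsilon,A,\delta_0$. This gives the upper bound in (a) and (b).
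\item \emph{Case II:} $\delta\le n^{-1/2}\log^{-2}n$, and $\log N\ge(\frac12+c_1)m_0n\log n$ for a fixed $c_1>0$. We show that $4(1-\varepsilon)\Lambda\Omega\le1+o(1)$. This gives the upper bound in (\ref{exact}).
\end{itemize}
We move all inputs to $\cV$, at a cost $o(\kappa)$ in both errors.

\step1 \emph{Revealing samples.}
Let $I$ be a uniform message. All samples below are drawn independently from $Q_I$ given $I$. In Case I, let $\xi_0$ be empty and $k_0=m_0$. In Case II, let $\xi_0$ list the coarse cells of $m_0$ samples, and let $k_0=\lceil m_0/\log n\rceil$. Take further samples $X_1,X_2,\dots$, and for an integer $k$ put
\[
\xi=(\xi_0,X_1,\dots,X_k),\qquad X=X_{k+1},\qquad\mu=\E[Q_I|\xi],\qquad\mu_X=\E[Q_I|\xi,X].
\]
Let $Y\sim W_X$. Note that $\E[Q_I(x)Q_I(x')|\xi]=\mu(x)\mu_x(x')$.

We choose $k$ by the pinning argument of \cite{Mo,RT}. The mean divergence $\E D(\mu_X\|\mu)$ equals the entropy difference $\mathrm H(X_{k+1}|\xi)-\mathrm H(X_{k+2}|\xi,X_{k+1})$, which telescopes in $k$. So it is at most $k_0^{-1}\log|\cV|$ for some $k_0\le k<2k_0$. Fix this $k$, and let $\nu_X=(\mu_X-(1+\beta)\mu)_+$. Since $z\log z-z+1\ge(z-1-\beta)_+\log(1+\beta)$, the total mass of $\nu_X$ satisfies
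\begin{equation}\label{pin}
\E|\nu_X|\le\frac{2\log|\cV|}{\beta k_0}\le e^{-L+\Delta/2}.
\end{equation}

Let $I'$ be a conditionally independent copy of $I$ given $\xi$. Then $\Pr(I=I')\le\sum_\xi\max_i\Pr(i,\xi)$, which is at most the number of values of $\xi$ divided by $N$. This is negligible in both cases. Hence $\E\,\mu W(\cD_I)=\E\,Q_{I'}W(\cD_I)\le\delta+o(\kappa)$. With
\[
\alpha=\E\,\mu W^-(\cD_I),\qquad\alpha^+=\delta-\alpha,
\]
we obtain
\begin{equation}\label{budget}
\E\,\mu W^+(\cD_I)\le\alpha^++o(\kappa).
\end{equation}

\step2 \emph{Reduction to $\cL$.}
Let $f=Q_IW^\circ$ and $\bar f=\mu W^\circ$. From $\mu_x\le(1+\beta)\mu+\nu_x$ and $W^\circ\le e^{L-\Delta}q$ we get
\[
\E\int\frac{(f-\bar f)^2}{\bar f+q}\le\beta+e^{L-\Delta}\E|\nu_X|=\negl .
\]
By Cauchy--Schwarz, $\E f(\cD_I)\le\alpha^\circ+\negl$, where $\alpha^\circ=\E\bar f(\cD_I)\le\alpha$.

Let $\cR=\{\imath>L-\Delta\}\setminus\cL$. For regular and irregular inputs alike, (\ref{power}) bounds its probability by $W_{x_0}(\imath>L+\Delta)+\negl=1-\varepsilon-\delta-\eta\Delta+o(\eta)$. The type-I constraint therefore gives
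\begin{equation}\label{basic}
\delta+\eta\Delta+\Pr(\cR,\,Y\notin\cD_I)\le\alpha^\circ+\Pr(\cL,\,Y\in\cD_I)+o(\eta).
\end{equation}
Since $\alpha^\circ\le\delta-\alpha^+$ and $-o(\kappa)\le\alpha^+\le\delta$, it follows that
\begin{equation}\label{miss}
\Pr(\imath>L+\Delta,\,Y\notin\cD_I)=O(\eta\Delta),\qquad h:=\max\{1,\alpha^+/\kappa\}=O(\Delta).
\end{equation}

\step3 \emph{Shared samples limit the local mass.}
We define a distribution $\sP$, a list $x_1,\dots,x_m$ and a region $\cD$.
\begin{itemize}
\item In Case I, $\sP=\mu_X$, the list is $X_1,\dots,X_{k+1}$, and $\cD=\cD_I$.
\item In Case II, $\sP=Q_I$, the list consists of the $m_0$ samples behind $\xi_0$, and $\cD=\cD_{I'}$.
\end{itemize}
In both cases $m\ge m_0$, the list is exchangeable given $(\sP,\cD)$, and $(\sP,x_m)$ has the law of $(\sP,X)$. Moreover $\E\,\sP W^+(\cD)\le\alpha^++o(\kappa)$. This follows from (\ref{budget}), by Pinsker's inequality in Case I and by symmetry in Case II. Put $u=m\rho_\sP(X,U)/\kappa$. We claim that
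\begin{equation}\label{harm}
\E[\reg\min\{u,K\}]\le\frac{(1+o(1))\,\alpha^+}{(1-\varepsilon-\delta)\,\kappa}+o(1).
\end{equation}

Call an index $l$ \emph{crowded} at $y$ if $\sum_{l'\ne l}W^+_{x_{l'}}(y)>mn^{1/4}\,\sP W^+(y)$. Let $b_l(y)=\min\{\rho_\sP(x_l,U),K\kappa/m\}$ if $(x_l,y)$ is typical, its level exceeds $L+n^{1/3}$, and $l$ is not crowded at $y$. Otherwise let $b_l(y)=0$. If some $b_l(y)$ is positive, apply Lemma \ref{close} to that term and the absence of crowding to the other terms. This gives
\begin{equation}\label{cover}
\sum_lb_l(y)W_{x_l}(y)\le(1+o(1)+K\kappa n^{1/4})\,\sP W^+(y)=(1+o(1))\,\sP W^+(y).
\end{equation}

Let $Y'\sim W_{x_m}$. On the event $\imath(x_m;Y')>L+n^{1/3}$, we show that each of two failures has probability $o(1/K)$.

The first failure is that $m$ is crowded at $Y'$. Given $(I,x_m,Y')$, the sum $\sum_{l<m}W^+_{x_l}(Y')$ has mean at most $m\,Q_IW^+(Y')$. In Case I, given the list and $Y'$, the mean of $Q_IW^+(Y')$ is $\sP W^+(Y')$. In Case II these two quantities are equal. Two uses of Markov's inequality bound the probability by $2n^{-1/8}$.

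The second failure is $Y'\notin\cD$. In Case I use (\ref{miss}). In Case II, extend $I'$ to a conditionally independent copy $(I',\tilde x)$ of $(I,x_m)$ given $\xi$. Then $\tilde x$ and $x_m$ lie in one coarse cell, so replacing $W_{x_m}$ by $W_{\tilde x}$ costs at most $\log^{-5}n$. Under $W_{\tilde x}$, the event $\imath(x_m;y)>\imath(\tilde x;y)+\Delta$ has probability at most $e^{-\Delta}$. Now (\ref{miss}) applies to $(I',\tilde x)$.

For regular $x_m$, the pair $(x_m,Y')$ is typical with level above $L+n^{1/3}$ with probability $1-\varepsilon-\delta-o(1)$, independently of its coordinate $U$. Integrating (\ref{cover}) over $\cD$ and using exchangeability, we obtain
\[
(1+o(1))\,\E\,\sP W^+(\cD)\ge m\,\E[b_m(Y')\one\{Y'\in\cD\}]\ge\kappa(1-\varepsilon-\delta-o(1))\,\E[\reg\min\{u,K\}]-o(\kappa).
\]
This proves (\ref{harm}).

\step4 \emph{Acceptance on $\cL$ requires local mass.}
Put $w=\mu W^-+\beta q$ and $\lambda=2\eta/\delta$, so that $\E\,w(\cD_I)\le\alpha+\beta$. Let
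\[
R=(1+o(1))\frac{\rho_\sP(X,U)\,W_X(Y)}{\lambda\,w(Y)},
\]
where the factor $1+o(1)$ is a deterministic upper bound for the one in (\ref{near}).

Let $\cM\subset\cL$ be a set of pairs determined by $\xi$. Now write $f=Q_I(W\one_\cM)$ and $\bar f=\mu(W\one_\cM)\le w$. Let $T$ be the contribution to $f(Y)/w(Y)$ of the inputs that are not close to $(X,U)$. Conditioning on $(\xi,X,Y)$ replaces $Q_I$ by $\mu_X\le(1+\beta)\mu+\nu_X$. By (\ref{far}), (\ref{pin}) and $w\ge\beta q$,
\begin{equation}\label{rem}
\E[\one_\cM T]\le\E\int\frac{\bar f^2}w+\negl .
\end{equation}

In Case I, $R$ is a function of $(\xi,X,Y)$, so we may take $\cM=\cL\cap\{R\le1\}$. By (\ref{near}) and (\ref{rem}),
\[
\E\int\frac{(f-\bar f)^2}w=\E\Big[\one_\cM\frac{f(Y)}{w(Y)}\Big]-\E\int\frac{\bar f^2}w\le\lambda\,\E[\one_\cM R]+\negl .
\]
Integrate the inequality $f\le\bar f+\lambda w+(f-\bar f)^2/(\lambda w)$ over $\cD_I$, and add $\Pr(\cL\setminus\cM)$. Since $\alpha^\circ+\E\bar f(\cD_I)\le\alpha$, we obtain
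\begin{equation}\label{layer}
\alpha^\circ+\Pr(\cL,\,Y\in\cD_I)\le(1+\lambda)\alpha+\E[\one_\cL\psi(R)]+o(\eta)
\end{equation}
with $\psi(z)=\min\{1,z\}$.

In Case II, take $\cM=\cL$ and $\psi(z)=(1-1/z)_+$. Then
\[
\Pr(\cL,\,Y\in\cD_I)\le\lambda\,\E\,w(\cD_I)+\E\int(f-\lambda w)_+\le\lambda(\alpha+\beta)+\E[\one_\cL\psi(R+T/\lambda)].
\]
The function $\psi$ is $1$-Lipschitz, and $\lambda\ge c_0\log^2n$. By (\ref{rem}), dropping $T$ costs $O(\eta\Delta/\lambda)=o(\eta)$. So (\ref{layer}) also holds in Case II, with this smaller $\psi$.

\step5 \emph{Integration over the level.}
Let $\bar u$ be $u$ clipped to $[1/K,K]$. Then $\E[\reg\bar u]$ also obeys the bound (\ref{harm}). By (\ref{miss}) and (\ref{harm}), the part of $\cL$ where $u>K$ has probability $O(\eta\Delta h/K)=o(\eta)$. Apply Lemma \ref{rev} conditionally on $\xi$. On $\cL$, outside an event of probability $o(\eta)$,
\[
R\le e^{\imath-L+z},\qquad z=\log\frac{\bar u}{2\Lambda\,\omega(s)\,v}+o(1).
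\]
The variable $z$ does not depend on the level, and $z\ge-O(\log\log n)$. Therefore
\[
\int_{L-\Delta}^{L+\Delta}\psi(e^{\ell-L+z})\,d\ell\le\Delta+z\pm1+o(1),
\]
with the plus sign in Case I and the minus sign in Case II.

Fix a number $u_0\ge\frac12$. Use $\log\bar u\le\log u_0+\bar u/u_0-1$ and $\log(1/v)\le1/v-1$, and write $p=\E\reg$. Then (\ref{flat}), (\ref{omega}) and Lemma \ref{rev}(i) give
\[
\frac1\eta\E[\one_\cL\psi(R)]\le p\Big(\Delta\pm1-2+\log\frac{u_0}{2\Lambda\Omega}\Big)+1+\frac{\E[\reg\bar u]}{u_0}+o(1).
\]
The coefficient of $p$ is positive, so we may replace $p$ by $1$. Combining this with (\ref{basic}) and (\ref{layer}) yields
\begin{equation}\label{final}
\frac{\alpha^+}\eta+\log\frac{2\Lambda\Omega}{u_0}\le\frac{2\alpha}\delta+\frac{\E[\reg\bar u]}{u_0}-1\pm1+o(1).
\end{equation}

In Case I, take $u_0=h$. By (\ref{harm}), the right side of (\ref{final}) is bounded, for large $n$, by a constant independent of $\Lambda$. If $h>1$, then $\kappa=n^{-1/2}$ and $\alpha^+=\kappa h$. So in all cases $\alpha^+/\eta\ge c_0(h-1)-o(1)$. Hence $\log\Lambda\le\log h-c_0(h-1)+O(1)\le O(1)$, as required.

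In Case II, $\kappa=\delta=o(\eta)$. Take $u_0=1/(2(1-\varepsilon))$. By (\ref{harm}), inequality (\ref{final}) becomes
\[
\log\big(4(1-\varepsilon)\Lambda\Omega\big)\le\frac{2\alpha}\delta+\frac{2\alpha^+}\delta-2+o(1)=o(1).
\]
This proves the converse and completes the proof of Theorem \ref{main}. \qed

\section{Conclusion}
For fixed type-I error and any vanishing type-II error $\delta\ge n^{-A}$, we have found the third-order term of randomized identification over the AWGN channel. The expansion is accurate to $O(1)$ when $\delta$ decays polynomially, and to $o(1)$ when $\delta\le n^{-1/2}(\log n)^{-2}$.

Three questions remain open. For constant $\delta$, Theorem \ref{main} places the coefficient of $\log n$ only between $1-O(\delta)$ and $1$. For $\delta=n^{-o(1)}$, it does not determine the $\log\log n$ term. It also does not give the constant term outside the range of part (c).

\end{document}
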